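\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=black]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
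\newcommand{\bfm}{\mathbf{m}}
\newcommand{\Risk}{\mathcal{E}}
\newcommand{\Stab}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\prox}{\operatorname{prox}}

\title{Stochastic Gradient Descent with Momentum Has Excess Risk\\ $\Theta(\rho\log(n/\rho)/n^2)$ under Strong Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lei, Wang and Yuan recently proved that stochastic gradient descent with momentum (SGDM) is stable on smooth convex losses, and that its excess population risk on $n$ noiseless examples is $O(1/n)$. They point to the strong growth condition as a source of fast rates. We determine how far their bounds improve under this condition. If the data distribution satisfies strong growth with constant $2\le\rho\le n/8$, then the worst-case excess risk of SGDM, optimally tuned within their step size range, is $\Theta(\rho\log(n/\rho)/n^2)$. This holds for every momentum parameter and needs no strong convexity. The upper bound comes from a stability estimate that grows logarithmically with the training time instead of linearly. We give examples showing that both terms of this estimate are sharp, that the logarithm in the risk cannot be removed, and that $\Theta(1/(n\varepsilon^2)+1/((1-\beta)\varepsilon))$ iterations with momentum $\beta$ are needed to reach an accuracy $\varepsilon$ near the optimal one. Arbitrary schedules of step sizes and momentum can save at most the logarithmic factor in the risk.
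\end{abstract}

\noindent\textbf{Keywords:} Algorithmic stability, lower bounds, momentum, strong growth condition, excess population risk.

\section{Introduction}
Models are commonly trained by passing over the data many times with stochastic gradient descent (SGD), combined with the momentum of \citet{polyak} or \citet{nesterov83}. Since examples are reused, a convergence proof only controls the training error. Algorithmic stability \citep{be02,hardt} transfers such a guarantee to unseen data.

\citet{lwy} carried out this transfer for a general form of SGD with momentum (SGDM) on smooth convex losses. Let $T$ be the number of iterations multiplied by the effective step size. On a noiseless problem with $n$ examples, their optimization error is of order $1/T$, and their squared stability bound contains a term of order $T/n^2$. The two balance at $T\asymp n$ and give the excess population risk (EPR) $O(1/n)$. In their Remark 4.3 they name the strong growth condition as an assumption that yields fast rates, because it allows training errors to be replaced by excess training errors. This replacement leaves the term $T/n^2$ in place, so it does not lead below $1/n$. It is therefore unclear whether $1/n$ is a limit of the algorithm or of the analysis.

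We show that it is a limit of the analysis, and we find the limit of the algorithm. Let $\rho$ be the strong growth constant of the data distribution, $\beta$ the momentum parameter and $h$ the effective step size. With the smoothness constant and the initial distance to a minimizer set to one, our contributions are the following.
\begin{itemize}
\item[1).] We prove that the squared on-average model stability of SGDM is
\[
O\Big(\frac{\rho\log(e+T/\rho)}{n^2}+\frac hn\Big)
\]
for training times up to order $n^2/(\rho\log(n/\rho))$. This gives the EPR bound $O(\rho\log(n/\rho)/n^2)$. As far as we know, both bounds are new even for SGD without momentum.
\item[2).] We prove matching lower bounds. Both terms of the stability bound are attained, and no choice of parameters allowed in \citep{lwy} has worst-case EPR of smaller order than $\rho\log(n/\rho)/n^2$.
\item[3).] We determine the cost of this improvement. For accuracies $\varepsilon$ of order between $\rho\log(n/\rho)/n^2$ and $\sqrt\rho\,n^{-3/2}$, the necessary and sufficient number of iterations is of order $1/(n\varepsilon^2)+1/((1-\beta)\varepsilon)$.
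\item[4).] We show that the worst-case EPR remains $\Omega(\rho/n^2)$ for all predetermined schedules of step sizes, momentum parameters and averaging weights, with no restriction on their size.
\end{itemize}
Section~\ref{sec:rw} discusses earlier work and Section~\ref{sec:setup} fixes the setting. Upper bounds are stated in Section~\ref{sec:upper} and lower bounds in Section~\ref{sec:lower}. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:rw}
\subsection{Optimization Analysis}
Under a strong growth condition, SGD with a constant step size converges at the rate $O(1/t)$ on smooth convex problems \citep{schmidt}. \citet{vaswani} showed that a three-sequence accelerated method has error at most $2\rho^2\alpha_0R^2/t^2$, where $\alpha_0$ is the smoothness constant of the objective and $R$ is the initial distance to a minimizer. Run on fresh examples, that method has EPR $O(\rho^2/n^2)$. \citet{mishkin} sought to improve the dependence on $\rho$, and report that their argument only covers a scheme that also uses exact gradients. For least squares, sharper accelerated rates are known \citep{jain}. All these analyses need unbiased gradients of the function being bounded, so they do not control the population risk once examples are reused.

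\subsection{Stability and Generalization Analysis}
\citet{hardt} bounded the uniform stability of SGD. \citet{leiying} introduced on-average model stability and obtained the EPR $O(1/n)$ for noiseless smooth convex problems; see also \citep{sk}. The stability of momentum methods was studied in \citep{chen,attia,ramezani}, and then in \citep{lwy}, which is the work closest to ours. Stability bounds leading to rates near $1/n^2$ are known under strong convexity or the Polyak--\L ojasiewicz condition \citep{zhu}, neither of which we assume. Lower bounds for SGD on smooth convex losses, without strong growth, appear in \citep{zhang21} for stability and in \citep{zhang23} for the EPR.

Our proofs borrow several ideas. We use the auxiliary sequence of \citep{lwy}, whose heavy-ball version appears in \citep{ghadimi}. The Moreau envelope was used as a potential function by \citet{davis}. Our estimate \eqref{eq:zeta} is a vector version of the second-moment bounds for stable algorithms \citep{be02,fv}. Giving examples their own coordinates is a standard device for lower bounds \citep{sssss}, and geometrically separated time scales were used by \citet{gupta} to make gradient descent follow a long path.

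\section{Problem Setup}\label{sec:setup}
\subsection{Optimization and Generalization}
Let $S=\{\bz_1,\dots,\bz_n\}$ consist of independent examples from a common distribution, and let $\ell(\bw;\bz)$ be the loss of a model $\bw\in\R^d$. Write $L_S(\bw)=\frac1n\sum_{i=1}^n\ell(\bw;\bz_i)$ and $L(\bw)=\E_\bz[\ell(\bw;\bz)]$. The initial point of the algorithm is $\bw_1$.

\begin{definition}[Problem class]
The class $\cP(\alpha,R,\rho)$ consists of all problems, in any finite dimension, with the following properties. Each $\ell(\cdot;\bz)$ is nonnegative, convex and $\alpha$-smooth. The risk $L$ is finite and has a minimizer $\bw^*$ with $\|\bw_1-\bw^*\|\le R$. The \emph{strong growth condition} \citep{vaswani} holds:
\begin{equation}\label{eq:sgc}
\E_\bz\|\nabla\ell(\bw;\bz)\|^2\le\rho\|\nabla L(\bw)\|^2\qquad\text{for all }\bw\in\R^d.
\end{equation}
\end{definition}
We assume $2\le\rho\le n/8$ throughout. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

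\begin{remark}\label{rm:sample}
Remark 4.3 of \citep{lwy} writes strong growth for the empirical distribution. If that version holds almost surely with a constant $\rho_0\le n/2$, then \eqref{eq:sgc} holds with $\rho=2\rho_0$. To see this, take expectations and use $\E\|\nabla L_S\|^2\le\|\nabla L\|^2+\frac1n\E_\bz\|\nabla\ell\|^2$. The almost sure empirical version is much more restrictive. For a finitely supported distribution it forces all losses to have the same set of minimizers, as a sample with $n-1$ copies of one example shows. Our results, and in particular our lower bounds, concern \eqref{eq:sgc}.
\end{remark}

\subsection{Algorithmic Stability}
Let $S'=\{\bz_1',\dots,\bz_n'\}$ be an independent copy of $S$, and let $S^{(i)}$ be $S$ with $\bz_i$ replaced by $\bz_i'$. The squared \emph{on-average model stability} \citep{leiying} of an algorithm $A$ is $\frac1n\sum_{i=1}^n\E\|A(S)-A(S^{(i)})\|^2$, where all runs share their internal randomness. A superscript $(i)$ marks quantities computed from $S^{(i)}$. We need the following standard facts.

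\begin{lemma}[\citealp{nesterov04,srebro}]
If $f$ is nonnegative, convex and $\alpha$-smooth, then for all $\bw,\bw'$,
\begin{gather}
\|\nabla f(\bw)\|^2\le2\alpha f(\bw),\qquad f(\bw)\le2f(\bw')+\alpha\|\bw-\bw'\|^2,\label{eq:self}\\
f(\bw')\ge f(\bw)+\langle\nabla f(\bw),\bw'-\bw\rangle+\tfrac1{2\alpha}\|\nabla f(\bw)-\nabla f(\bw')\|^2.\label{eq:interp}
\end{gather}
\end{lemma}
The second inequality in \eqref{eq:self} follows from the first, smoothness and Young's inequality. Symmetrizing \eqref{eq:interp} gives co-coercivity: $\langle\nabla f(\bw)-\nabla f(\bw'),\bw-\bw'\rangle\ge\frac1\alpha\|\nabla f(\bw)-\nabla f(\bw')\|^2$.

\subsection{Stochastic Gradient Descent with Momentum}
We study the generalized SGDM of \citep{lwy}. Draw $i_1,i_2,\dots$ independently and uniformly from $[n]$, set $\bfm_0=\mathbf 0$, and iterate
\begin{equation}\label{eq:sgdm}
\bg_k=\nabla\ell(\bw_k;\bz_{i_k}),\qquad\bfm_k=\beta\bfm_{k-1}+\bg_k,\qquad\bw_{k+1}=\bw_k-\gamma\bg_k-\eta\bfm_k.
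\end{equation}
Here $\beta\in[0,1)$, and $\gamma,\eta\ge0$ are not both zero. Polyak's momentum is the case $\gamma=0$, and Nesterov's is the case $\eta=\beta\gamma$. The output is $\bar\bw_t=\frac1t\sum_{k=1}^t\bw_k$. We call the parameters \emph{admissible} if they satisfy the condition of \citep[Theorem 4.2]{lwy}:
\begin{equation}\label{eq:adm}
\frac{(1+\beta)(3-\beta)}{(1-\beta)^2}\,\eta+\frac{\beta^2+3}{2(1-\beta)^2}\,\gamma\le\frac1\alpha.
\end{equation}
The effective step size, the training time and a logarithmic factor are denoted by
\[
h=\gamma+\frac\eta{1-\beta},\qquad T=ht,\qquad\Lambda=\log\Big(e+\frac{\alpha T}\rho\Big).
\]
For given $(\beta,\gamma,\eta,t)$, the worst-case EPR and the worst-case squared stability are
\[
\Risk=\sup_{\cP(\alpha,R,\rho)}\E[L(\bar\bw_t)-L(\bw^*)],\qquad
\Stab=\sup_{\cP(\alpha,R,\rho)}\frac1n\sum_{i=1}^n\E\|\bar\bw_t-\bar\bw_t^{(i)}\|^2.
\]

\section{Generalization Analysis of SGDM under Strong Growth}\label{sec:upper}
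\subsection{Stability Bounds}
Our first result shows that, over a long horizon, the influence of one example accumulates only logarithmically.

\begin{theorem}[Stability bounds]\label{thm:stab}
Consider a problem in $\cP(\alpha,R,\rho)$ and admissible parameters such that
\begin{equation}\label{eq:horizon}
\alpha T\rho\Lambda\le n^2/400.
\end{equation}
Then for every $k\le t+1$,
\begin{align*}
\frac1n\sum_{i=1}^n\E\|\bw_k-\bw_k^{(i)}\|^2
&\le\Big(\frac{600\rho\Lambda}{n^2}+\frac{64\alpha h}n\Big)\,h\sum_{j=1}^t\E[L_S(\bw_j)-L_S(\bw^*)]\\
&\le R^2\Big(\frac{300\rho\Lambda}{n^2}+\frac{32\alpha h}n\Big).
\end{align*}
By convexity, the same bounds hold for $\bar\bw_t$.
\end{theorem}

\subsection{Excess Population Risk}
Under \eqref{eq:horizon}, the first term of the stability bound is dominated by the optimization error bound.

\begin{theorem}[Excess population risk]\label{thm:epr}
Under the assumptions of Theorem~\ref{thm:stab},
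\[
\E[L(\bar\bw_t)]-L(\bw^*)\le\alpha R^2\Big(\frac2{\alpha T}+\frac{32\alpha h}n\Big).
\]
\end{theorem}

\subsection{Discussions with Existing Work}
For Polyak's or Nesterov's momentum with $L(\bw^*)=0$, the results of \citep{lwy} bound the squared stability by a constant multiple of
\[
R^2\Big(\frac{\alpha T}{n^2}+\frac{\alpha h}{(1-\beta)n}\Big).
\]
Theorem~\ref{thm:stab} replaces $\alpha T$ by $\rho\log(e+\alpha T/\rho)$ and removes the factor $1/(1-\beta)$. Training can then continue until $\alpha T\asymp n^2/(\rho\log(n/\rho))$, and a small step size gives an EPR of order $\alpha R^2\rho\log(n/\rho)/n^2$. For $\rho\asymp n$ this is the rate $1/n$ of \citep{lwy}. Over the class $\cP(\alpha,R,\rho)$, the guarantee of \citet{vaswani} for their one-pass accelerated method is of order $\alpha R^2\rho^2/n^2$. Our rate is smaller when $\rho\gg\log n$, although it takes many more iterations.

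The proofs differ at the steps that select the replaced example. There, \citep{hardt,leiying,lwy} bound the gradient by its norm. We instead compare it with the gradient at a proximal point of the \emph{population} risk, to which \eqref{eq:sgc} applies. The main remaining term is the decrease of a Moreau envelope of $L$ along the trajectory, and this term telescopes.

\section{Lower Bounds for SGDM}\label{sec:lower}
The next theorem holds for every horizon. Its three terms come from incomplete optimization, from slow memorization of all the examples, and from fast memorization of the first examples drawn.

\begin{theorem}[Lower bounds]\label{thm:lower}
For all admissible parameters and all $t\ge1$,
\begin{equation}\label{eq:lower-risk}
\frac{\Risk}{\alpha R^2}\gtrsim\min\Big\{1,\frac1{\alpha T}\Big\}+\min\Big\{\frac{\rho\Lambda}{n^2},\frac1n\Big\}+\min\Big\{\frac{\alpha h}n,\frac{\sqrt\rho}{n^{3/2}}\Big\}.
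\end{equation}
If $\alpha T\ge2^{14}\rho$, then also
\begin{equation}\label{eq:lower-stab}
\frac{\Stab}{R^2}\gtrsim\min\Big\{\frac{\rho\Lambda}{n^2},\frac1n\Big\}+\frac{\alpha h}n.
\end{equation}
\end{theorem}

Together with Section~\ref{sec:upper}, this gives our main result.

\begin{corollary}[Sharp rates]\label{cor:sharp}
Fix $\beta\in[0,1)$ and let $\varepsilon_n=\rho\log(n/\rho)/n^2$.
\begin{itemize}
\item[1.] For admissible parameters satisfying $\alpha T\ge2^{14}\rho$ and \eqref{eq:horizon}, we have $\Stab\asymp R^2(\rho\Lambda/n^2+\alpha h/n)$.
\item[2.] The infimum of $\Risk$ over admissible $(\gamma,\eta)$ and $t\ge1$ is $\asymp\alpha R^2\varepsilon_n$.
\item[3.] There is an absolute constant $c>0$ with the following property. If $3200\varepsilon_n\le\varepsilon\le c\sqrt\rho\,n^{-3/2}$, then the least $t$ for which some admissible $(\gamma,\eta)$ gives $\Risk\le\alpha R^2\varepsilon$ is
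\[
\asymp\frac1{n\varepsilon^2}+\frac1{(1-\beta)\varepsilon}.
\]
\end{itemize}
Parts 2 and 3 remain true if the parameters are restricted to Polyak's momentum or to Nesterov's momentum.
\end{corollary}

\begin{proof}
Whenever $\alpha T\le n^2/(400\rho)$ we have $\Lambda\le2\log(n/\rho)$, and hence $\rho\Lambda/n^2\lesssim1/n$. Part 1 thus follows from Theorem~\ref{thm:stab} and \eqref{eq:lower-stab}.

For the upper bounds in Parts 2 and 3, let $\varepsilon\ge3200\varepsilon_n$ and $t\ge256/(n\varepsilon^2)+24/((1-\beta)\varepsilon)$. Choose $\alpha h=4/(\varepsilon t)$. Then $\alpha T=4/\varepsilon\le1/(800\varepsilon_n)$, so \eqref{eq:horizon} holds. Also $\alpha h\le\min\{n\varepsilon/64,(1-\beta)/6\}$. For both momentum schemes the left side of \eqref{eq:adm} is at most $6h/(1-\beta)$, so the parameters are admissible. Theorem~\ref{thm:epr} gives $\Risk\le\alpha R^2\varepsilon$.

For the lower bound in Part 2, the first term of \eqref{eq:lower-risk} suffices if $\alpha T\le1/\varepsilon_n$. Otherwise $\alpha T/\rho\ge n/\rho$, and the second term is at least $\varepsilon_n$. In Part 3, for small enough $c$, \eqref{eq:lower-risk} forces $\alpha T\gtrsim1/\varepsilon$ and $\alpha h\lesssim n\varepsilon$. Admissibility forces $\alpha h\le1-\beta$. The claim follows from $t=T/h$.
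\end{proof}

\begin{remark}
By \eqref{eq:lower-risk}, $\Risk\gtrsim\alpha R^2/n$ once $\alpha T\ge\rho e^{n/\rho}$. Stopping is therefore necessary for the improved rate, even though the problem is noiseless.
\end{remark}

One may hope to do better with larger step sizes, or with time-varying momentum as in \citep[Proposition 6.1]{lwy}. All such variants, with any predetermined averaging, have the form
\begin{equation}\label{eq:linear}
\bw_k=\bw_1-\sum_{j<k}c_{k,j}\bg_j\quad(k\le t),\qquad\text{with output}\quad\hat\bw=\bw_1-\sum_{j\le t}\hat c_j\bg_j,
\end{equation}
where the gradients are sampled as in \eqref{eq:sgdm}.

\begin{proposition}[Arbitrary schedules]\label{prop:linear}
For any $t$ and any deterministic real coefficients in \eqref{eq:linear}, there is a problem in $\cP(\alpha,R,\rho)$ with quadratic losses such that $\E[L(\hat\bw)]-L(\bw^*)\ge\alpha R^2\rho/(150n^2)$.
\end{proposition}

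\section{Technical Proofs in Sections \ref{sec:upper} and \ref{sec:lower}}\label{sec:proofs}
\subsection{Normalization and Optimization Bounds}
By \eqref{eq:sgc}, $\nabla\ell(\bw^*;\bz)=\mathbf0$ almost surely. Replace the loss by $(\ell(\bw_1+R\bw;\bz)-\ell(\bw^*;\bz))/(\alpha R^2)$ and the step sizes by $\alpha\gamma,\alpha\eta$. We may then assume in all proofs that
\[
\alpha=R=1,\qquad\bw_1=\mathbf0,\qquad\ell\ge0,\qquad\ell(\bw^*;\bz)=0.
\]
For $j\ge1$ put $b_j=\eta\beta^j/(1-\beta)$ and $c_j=h-b_j$, and let $b=\sum_{j\ge1}b_j=\eta\beta/(1-\beta)^2$. The sequence $c_j$ is nondecreasing and lies in $[0,h]$. Unrolling \eqref{eq:sgdm} gives
\begin{equation}\label{eq:unroll}
\bw_k=-\sum_{j<k}c_{k-j}\bg_j=\by_k+\sum_{j<k}b_{k-j}\bg_j,\qquad\text{where }\by_k:=-h\sum_{j<k}\bg_j.
\end{equation}
Substitute $\bg_j=(\by_j-\by_{j+1})/h$ and use $h\ge b_1\ge b_2\ge\dots\ge0$. This shows that $\bw_k$ is a convex combination of $\by_1,\dots,\by_k$ with deterministic weights.

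Both $h/(1-\beta)$ and $\frac43(h+3b)$ are at most the left side of \eqref{eq:adm}. This is seen by comparing the coefficients of $\gamma$ and $\eta$, using $\frac43(1+2\beta)\le(1+\beta)(3-\beta)$. Since also $b_j\le b/j$, admissible parameters satisfy
\begin{equation}\label{eq:cons}
h\le1-\beta,\qquad h+3b\le\tfrac34,\qquad b\le\tfrac14,\qquad c_j\ge h/2\ \text{ if }hj\ge\tfrac12.
\end{equation}

\begin{lemma}\label{lem:opt}
Run SGDM with admissible parameters on any $n$ nonnegative, convex, $1$-smooth losses that vanish at a point $\bw^*$ with $\|\bw^*\|\le1$. Then $\|\by_k-\bw^*\|\le1$ and $\|\bw_k-\bw^*\|\le1$ for all $k$, and $h\sum_{k=1}^t\E[L_S(\bw_k)]\le\frac12$. In particular, $\E[L_S(\bar\bw_t)]\le1/(2T)$.
\end{lemma}
\begin{proof}
We have
\[
\|\by_{k+1}-\bw^*\|^2=\|\by_k-\bw^*\|^2-2h\langle\bg_k,\bw_k-\bw^*\rangle+2h\langle\bg_k,\bw_k-\by_k\rangle+h^2\|\bg_k\|^2.
\]
By \eqref{eq:interp}, $\langle\bg_k,\bw_k-\bw^*\rangle\ge\ell(\bw_k;\bz_{i_k})+\frac12\|\bg_k\|^2$. By \eqref{eq:unroll} and Young's inequality, $\sum_{k\le m}\langle\bg_k,\bw_k-\by_k\rangle\le b\sum_{k\le m}\|\bg_k\|^2$. Since $h+2b\le1$, summation gives $\|\by_{m+1}-\bw^*\|^2+2h\sum_{k\le m}\ell(\bw_k;\bz_{i_k})\le1$ for every $m$. The claims follow by convexity and by taking expectations.
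\end{proof}

\subsection{Proofs of Stability and Excess Population Risk Bounds}
Let $\cF_k$ be generated by $S,S',i_1,\dots,i_{k-1}$. Write $\bar\bg_k=\E[\bg_k\mid\cF_k]=\nabla L_S(\bw_k)$ and $V_k=\E\|\bg_k\|^2$, and define
\begin{align*}
M_k&=\frac1n\sum_i\E\|\bw_k-\bw_k^{(i)}\|^2,&
D_k&=\frac1{n^2}\sum_{i\ne j}\E\|\nabla\ell(\bw_k;\bz_j)-\nabla\ell(\bw_k^{(i)};\bz_j)\|^2,\\
Y_k&=\frac1n\sum_i\E\|\by_k-\by_k^{(i)}\|^2,&
P_k&=\frac1n\sum_i\E\langle\nabla\ell(\bw_k^{(i)};\bz_i'),\bw_k-\bw_k^{(i)}\rangle.
\end{align*}
These are finite by Lemma~\ref{lem:opt}. Apply \eqref{eq:self} and use the symmetry between $\bz_i$ and $\bz_i'$. Together with the convex combination property above, this gives
\begin{equation}\label{eq:basic}
V_k\le2\E[L_S(\bw_k)],\qquad\E[L(\bw_k)]\le2\E[L_S(\bw_k)]+M_k,\qquad M_k\le\max_{j\le k}Y_j.
\end{equation}
We also need a bound on momentum sums. Let $\bu_j$ be bounded and $\cF_{j+1}$-measurable, and let $\bar\bu_j=\E[\bu_j\mid\cF_j]$. Then
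\begin{equation}\label{eq:lag}
\E\Big\|\sum_{j<k}b_{k-j}\bu_j\Big\|^2\le2\sum_{j<k}b_{k-j}\big(b\,\E\|\bar\bu_j\|^2+h\,\E\|\bu_j\|^2\big).
\end{equation}
Indeed, split $\bu_j$ into $\bar\bu_j$ and $\bu_j-\bar\bu_j$. Use Cauchy--Schwarz for the first sum. For the second, use the orthogonality of martingale differences and $b_j^2\le hb_j$.

The first lemma isolates the contribution $P_k$ of the replaced example. It keeps a negative multiple of $D_k$, which we will need.

\begin{lemma}\label{lem:energy}
For every $m\ge1$,
\[
Y_{m+1}\le h\sum_{k\le m}\Big[\frac4nP_k-\frac12D_k+\Big(\frac{8h}n+\frac6{n^2}\Big)V_k\Big].
\]
\end{lemma}
\begin{proof}
Fix $i$, and let $\bu_k=\bg_k-\bg_k^{(i)}$ and $\bd_k=\sum_{j<k}b_{k-j}\bu_j$. By \eqref{eq:unroll},
\[
\|\by_{m+1}-\by_{m+1}^{(i)}\|^2=h\sum_{k\le m}\big[-2\langle\bu_k,\bw_k-\bw_k^{(i)}\rangle+2\langle\bu_k,\bd_k\rangle+h\|\bu_k\|^2\big].
\]
If $b>0$, then $2\E\langle\bu_k,\bd_k\rangle=2\E\langle\bar\bu_k,\bd_k\rangle\le2b\E\|\bar\bu_k\|^2+\E\|\bd_k\|^2/(2b)$. Hence \eqref{eq:lag} gives
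\[
2\sum_{k\le m}\E\langle\bu_k,\bd_k\rangle\le\sum_{k\le m}\big(3b\,\E\|\bar\bu_k\|^2+h\,\E\|\bu_k\|^2\big),
\]
which is also true for $b=0$. Now average over $i$ and separate the cases $i_k\ne i$ and $i_k=i$. By co-coercivity in the first case and the symmetry between $\bz_i$ and $\bz_i'$ in the second, the average of $\E\langle\bu_k,\bw_k-\bw_k^{(i)}\rangle$ is at least $D_k-2P_k/n$. The average of $\E\|\bu_k\|^2$ is at most $D_k+4V_k/n$, and that of $\E\|\bar\bu_k\|^2$ is at most $2D_k+8V_k/n^2$. The lemma follows because $2h+6b\le\frac32$ and $24b\le6$.
\end{proof}

For $\tau\ge0$, consider the scaled Moreau envelope of the population risk,
\[
\Phi_\tau(\bw)=\min_{\bv}\big\{\tau L(\bv)+\tfrac12\|\bw-\bv\|^2\big\},
\]
and let $\prox_\tau(\bw)$ be the minimizer. We have $\Phi_0=0$ and $\nabla\Phi_\tau(\bw)=\bw-\prox_\tau(\bw)=\tau\nabla L(\prox_\tau(\bw))$. Both $\prox_\tau$ and $\mathrm{Id}-\prox_\tau$ are nonexpansive, so $\Phi_\tau$ is $\min\{\tau,1\}$-smooth. Moreover $L(\prox_\tau(\bw))\le L(\bw)$. Using $\prox_\tau(\bw)$ as a candidate in the definition of $\Phi_{\tau'}(\bw)$ therefore gives
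\begin{equation}\label{eq:increment}
\Phi_{\tau'}-\Phi_\tau\le(\tau'-\tau)L\qquad\text{for }\tau'\ge\tau.
\end{equation}
The next lemma is where strong growth enters.

\begin{lemma}\label{lem:key}
For every $k\ge1$, $0\le\tau\le n/4$ and $\kappa>0$,
\[
P_k\le\E\langle\bar\bg_k,\nabla\Phi_\tau(\bw_k)\rangle+\frac n8D_k+\kappa\E[L(\bw_k)]+\frac{M_k}{2(\tau/\rho+\kappa)}.
\]
\end{lemma}
\begin{proof}
We drop the index $k$. Let $\bv=\prox_\tau(\bw)$ and $\bp=\nabla L(\bv)$, so that $\bw-\bv=\tau\bp=\nabla\Phi_\tau(\bw)$. Put
\[
\ba_i=\nabla\ell(\bw;\bz_i),\qquad\ba_i'=\nabla\ell(\bw^{(i)};\bz_i'),\qquad\be_i=\nabla\ell(\bv;\bz_i'),
\]
and set $G=\frac1n\sum_i\E\|\be_i\|^2$ and $H=\frac1n\sum_i\E\|\ba_i'-\be_i\|^2$. The point $\bv$ is independent of $\bz_i'$. Hence $\E\langle\be_i,\bp\rangle=\E\|\bp\|^2$, and by \eqref{eq:sgc} and \eqref{eq:self},
\begin{equation}\label{eq:G}
G\le\rho\,\E\|\bp\|^2,\qquad G\le2\E[L(\bv)]\le2\E[L(\bw)].
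\end{equation}
Co-coercivity of $\ell(\cdot;\bz_i')$ between $\bw^{(i)}$ and $\bv$ yields
\begin{align*}
\langle\ba_i',\bw-\bw^{(i)}\rangle&=\tau\langle\ba_i',\bp\rangle+\langle\ba_i',\bv-\bw^{(i)}\rangle\\
&\le\tau\langle\ba_i',\bp\rangle-\tau\langle\be_i,\bp\rangle+\langle\be_i,\bw-\bw^{(i)}\rangle-\|\ba_i'-\be_i\|^2.
\end{align*}
Let $\E_i$ denote integration over $\bz_i$ alone. Given $S$ and the sampled indices, $\bp$ is fixed and $\ba_i'$ has mean $\E_i\ba_i$. With $\bm\zeta=\frac1n\sum_i(\ba_i-\E_i\ba_i)$, we obtain
\begin{equation}\label{eq:P}
P\le\tau\E\langle\bar\bg,\bp\rangle-\tau\E\langle\bm\zeta,\bp\rangle-\tau\E\|\bp\|^2+\sqrt{GM}-H.
\end{equation}

We next bound $\bm\zeta$. The operators $\Pi_i=\mathrm{Id}-\E_i$ are commuting orthogonal projections on the space of square-integrable random vectors. For $i\ne j$, therefore,
\[
\E\langle\Pi_i\ba_i,\Pi_j\ba_j\rangle=\E\langle\Pi_j\ba_i,\Pi_i\ba_j\rangle\le\tfrac12\E\|\Pi_j\ba_i\|^2+\tfrac12\E\|\Pi_i\ba_j\|^2,
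\]
and $\E\|\Pi_i\ba_j\|^2=\frac12\E\|\nabla\ell(\bw;\bz_j)-\nabla\ell(\bw^{(i)};\bz_j)\|^2$. The diagonal terms of $\E\|\bm\zeta\|^2$ contribute at most $V/n$, and $V=\frac1n\sum_i\E\|\ba_i'\|^2\le2G+2H$. Thus
\begin{equation}\label{eq:zeta}
\E\|\bm\zeta\|^2\le\frac{2G+2H}n+\frac D2.
\end{equation}
Using \eqref{eq:G}, $\rho\le n/8$ and $\tau\le n/4$, we get
\[
-\tau\E\langle\bm\zeta,\bp\rangle\le\frac\tau4\E\|\bp\|^2+\tau\E\|\bm\zeta\|^2\le\frac\tau2\E\|\bp\|^2+H+\frac n8D.
\]
Young's inequality and both parts of \eqref{eq:G} give
\[
\sqrt{GM}\le\frac{\tau/\rho+\kappa}2\,G+\frac M{2(\tau/\rho+\kappa)}\le\frac\tau2\E\|\bp\|^2+\kappa\E[L(\bw)]+\frac M{2(\tau/\rho+\kappa)}.
\]
Insert the last two estimates into \eqref{eq:P}. The terms in $\E\|\bp\|^2$ and $H$ cancel, and the claim remains.
\end{proof}

We now let $\tau$ grow linearly in time and sum the first term of Lemma~\ref{lem:key}.

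\begin{lemma}\label{lem:telescope}
Let $\kappa>0$ and $\tau_k=\kappa hk$. For every $m\ge1$,
\[
\sum_{k\le m}\E\langle\bar\bg_k,\nabla\Phi_{\tau_k}(\bw_k)\rangle\le\sum_{k\le m}\big(2\kappa\E[L(\bw_k)]+(3\kappa+4h)\E[L_S(\bw_k)]\big).
\]
\end{lemma}
\begin{proof}
Let $\mu_k=\min\{\tau_k,1\}$, $\Psi_k=\Phi_{\tau_k}+\mu_kL_S$ and $\bd_k=\bw_k-\by_k$. The function $\Psi_k$ is nonnegative and $2\mu_k$-smooth. Consequently
\begin{equation}\label{eq:descent}
h\,\E\langle\bar\bg_k,\nabla\Psi_k(\by_k)\rangle\le\E[\Psi_k(\by_k)-\Psi_k(\by_{k+1})]+h^2V_k
\end{equation}
and
\begin{align}
\langle\bar\bg_k,\nabla\Psi_k(\by_k)\rangle&\ge\langle\bar\bg_k,\nabla\Phi_{\tau_k}(\bw_k)\rangle+\mu_k\|\bar\bg_k\|^2-2\mu_k\|\bar\bg_k\|\|\bd_k\|\notag\\
&\ge\langle\bar\bg_k,\nabla\Phi_{\tau_k}(\bw_k)\rangle+\tfrac12\mu_k\|\bar\bg_k\|^2-2\mu_k\|\bd_k\|^2.\label{eq:shift}
\end{align}
We have $\mu_{j+l}\le\min\{1,\mu_j+\kappa hl\}$, $\sum_llb_l=b/(1-\beta)$ and $h\le1-\beta$. Hence $\sum_{l\ge1}b_l\mu_{j+l}\le b\min\{1,\mu_j+\kappa\}$. By \eqref{eq:lag} with $\bu_j=\bg_j$ and by $b\le\frac14$,
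\begin{align}
2\sum_{k\le m}\mu_k\E\|\bd_k\|^2&\le\sum_{j\le m}\big[4b^2(\mu_j+\kappa)\E\|\bar\bg_j\|^2+4bhV_j\big]\notag\\
&\le\sum_{j\le m}\Big[\frac{\mu_j}4\E\|\bar\bg_j\|^2+\Big(\frac\kappa4+h\Big)V_j\Big].\label{eq:weighted}
\end{align}
Next, $\Psi_0=0$, $\Psi_m\ge0$, \eqref{eq:increment} and \eqref{eq:self} imply
\begin{align*}
\sum_{k\le m}[\Psi_k(\by_k)-\Psi_k(\by_{k+1})]&\le\sum_{k\le m}(\Psi_k-\Psi_{k-1})(\by_k)\le\kappa h\sum_{k\le m}(L+L_S)(\by_k)\\
&\le2\kappa h\sum_{k\le m}\big[L(\bw_k)+L_S(\bw_k)+\|\bd_k\|^2\big].
\end{align*}
By Cauchy--Schwarz, $\sum_{k\le m}\E\|\bd_k\|^2\le b^2\sum_{k\le m}V_k\le\frac1{16}\sum_{k\le m}V_k$. Combining these bounds with \eqref{eq:descent}--\eqref{eq:weighted}, the left side of the claim is at most
\[
\sum_{k\le m}\big(2\kappa\E[L(\bw_k)]+2\kappa\E[L_S(\bw_k)]+(\tfrac38\kappa+2h)V_k\big).
\]
It remains to use $V_k\le2\E[L_S(\bw_k)]$.
\end{proof}

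\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Take $\kappa=8\rho\Lambda/n$ and $\tau_k=\kappa hk$. By \eqref{eq:horizon}, $\tau_k\le\kappa T\le n/50$ for $k\le t$, so Lemma~\ref{lem:key} applies with $\tau=\tau_k$. Let $U=h\sum_{k\le t}\E[L_S(\bw_k)]$. Substitute Lemma~\ref{lem:key} into Lemma~\ref{lem:energy}; the terms in $D_k$ cancel. Lemma~\ref{lem:telescope} and \eqref{eq:basic} then give, for all $m\le t$,
\[
Y_{m+1}\le\Big(\frac{36\kappa}n+\frac{32h}n+\frac{12}{n^2}\Big)U+\sum_{k\le m}\Big(\frac{12\kappa h}n+\frac{2\rho}{n\kappa}\cdot\frac h{hk+\rho}\Big)M_k.
\]
Since $\sum_{k\le t}h/(hk+\rho)\le\log(1+T/\rho)\le\Lambda$, the coefficients of the $M_k$ add up to at most $\frac{12}{50}+\frac14\le\frac12$. Let $Y=\max_{k\le t+1}Y_k$ and recall that $Y_1=0$. By \eqref{eq:basic}, $M_k\le Y$ for $k\le t+1$. Using $\rho\Lambda\ge1$, we conclude that
\[
Y\le\Big(\frac{300\rho\Lambda}{n^2}+\frac{32h}n\Big)U+\frac Y2.
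\]
This proves the first bound. The second follows from $U\le\frac12$ (Lemma~\ref{lem:opt}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:epr}]
By convexity, \eqref{eq:basic}, Lemma~\ref{lem:opt} and Theorem~\ref{thm:stab},
\[
\E[L(\bar\bw_t)]\le\frac1t\sum_{k\le t}\big(2\E[L_S(\bw_k)]+M_k\big)\le\frac1T+\frac{300\rho\Lambda}{n^2}+\frac{32h}n.
\]
The middle term is at most $1/T$ by \eqref{eq:horizon}.
\end{proof}

\subsection{Proofs of Lower Bounds}
A hard instance must satisfy \eqref{eq:sgc} at every point. We first reduce this requirement to a condition on one function along one subspace.

\begin{definition}[Template]
A \emph{template} is a nonnegative, convex, $1$-smooth function $F(\bx,\bm\xi)$ of a shared block $\bx$ and a private block $\bm\xi$ such that $F(\bx^*,\mathbf0)=0$ for some $\|\bx^*\|\le1$, and
\begin{equation}\label{eq:template}
\|\nabla_{\bm\xi}F(\bx,\mathbf0)\|^2\le\tfrac38\rho\,\|\nabla_\bx F(\bx,\mathbf0)\|^2\qquad\text{for all }\bx.
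\end{equation}
The \emph{ideal run} of a method is its run from the origin on the $n$ losses $(\bx,\bm\xi_1,\dots,\bm\xi_n)\mapsto F(\bx,\bm\xi_i)$, $i\in[n]$.
\end{definition}

\begin{lemma}\label{lem:template}
Let $F$ be a template, and let $(\hat\bx,\hat{\bm\xi}_1,\dots,\hat{\bm\xi}_n)$ be the output of the ideal run of a method of the form \eqref{eq:linear}. Over $\cP(1,1,\rho)$, the worst-case EPR of this method is at least $\E[F(\hat\bx,\mathbf0)]$, and its worst-case squared stability is at least $\frac1n\sum_i\E\|\hat{\bm\xi}_i\|^2$.
\end{lemma}
\begin{proof}
Let $\lambda\in(0,1)$ and $N=\lceil64/\lambda^2\rceil$, and let $z$ be uniform on $[N]$. For $\bw=(\bx,\bm\xi_1,\dots,\bm\xi_N)$ define
\[
\ell(\bw;z)=(1-\lambda)F(\bx,\bm\xi_z)+\frac\lambda2\|\bw-\bw^*\|^2,\qquad\bw^*=(\bx^*,\mathbf0,\dots,\mathbf0).
\]
This loss is nonnegative, convex and $1$-smooth, and it vanishes at $\bw^*$.

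To check \eqref{eq:sgc}, fix $\bw$. Let $\bv_z$ be the gradient of the first summand, and put $\bv=\E_z\bv_z$, $\bv^0=(1-\lambda)\nabla_\bx F(\bx,\mathbf0)$ and $\bd=\bw-\bw^*$. Smoothness, \eqref{eq:template} and $1+\frac38\rho\le\frac78\rho$ give
\[
\|\bv_z\|\le\sqrt{7\rho/8}\,\|\bv^0\|+\|\bm\xi_z\|,\qquad\|\bv^0\|\le\|\bv\|+\E_z\|\bm\xi_z\|.
\]
Since $\E_z\|\bm\xi_z\|^2\le\|\bd\|^2/N$, it follows that
\[
\E_z\|\bv_z\|^2\le\Big(\sqrt{7\rho/8}\,\|\bv\|+2\sqrt{\rho/N}\,\|\bd\|\Big)^2\le\rho\|\bv\|^2+\frac{32\rho}N\|\bd\|^2\le\rho\|\bv\|^2+(\rho-1)\lambda^2\|\bd\|^2.
\]
Convexity gives $\langle\bv,\bd\rangle\ge0$. Therefore $\E_z\|\bv_z+\lambda\bd\|^2\le\rho\|\bv+\lambda\bd\|^2$, which is \eqref{eq:sgc}.

Now let $\lambda\to0$. The probability that the $2n$ examples in $S$ and $S'$ are distinct tends to one. On this event, the blocks $\bm\xi_z$ with $z\notin S$ stay zero in the run on $S$. After relabeling, the other blocks depend only on $\lambda$ and $i_1,\dots,i_t$. By continuity they converge to the ideal run, for each of the finitely many index sequences. The population risk of an output with shared block $\bx$ is at least $(1-\lambda)(1-n/N)F(\bx,\mathbf0)$. Also, the private block of the $i$-th example of $S$ stays zero in the run on $S^{(i)}$. Both claims follow in the limit.
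\end{proof}

In the rest of this section $a=\sqrt\rho/2$. For an ideal run, $L_S$ denotes the average of its $n$ losses, and Lemma~\ref{lem:opt} applies to it.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove the bound for each summand separately.

\medskip\noindent\textbf{Step 1: incomplete optimization.}
Let every loss equal $\frac\lambda2(w-1)^2$ on $\R$, with $\lambda=\min\{1,1/(2T)\}$. Lemma~\ref{lem:opt} gives $|g_k|\le\lambda$, so $|w_k|\le\lambda T\le\frac12$ for $k\le t$ by \eqref{eq:unroll}. Hence
\begin{equation}\label{eq:step1}
\Risk\ge\lambda/8\gtrsim\min\{1,1/T\}.
\end{equation}

\medskip\noindent\textbf{Step 2: the logarithmic term.}
If $T<16\rho$, then \eqref{eq:step1} gives $\Risk\gtrsim1/n$, which proves all of \eqref{eq:lower-risk}. From now on let $T\ge16\rho$, so that $T\ge32$. Put
\[
K=\min\Big\{\Big\lfloor\log_2\frac T\rho\Big\rfloor-3,\ \Big\lfloor\frac n{8\rho}\Big\rfloor\Big\}\ge1,\qquad r=\frac1{\sqrt K},\qquad T_j=2^{j+1}\rho,\qquad\sigma_j=\frac r{2T_j}\quad(j\in[K]).
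\]
Then $K\asymp\min\{\Lambda,n/\rho\}$ and $T_K\le T/4$. The construction has $K$ shared coordinates that move toward the value $r$ on the separated time scales $T_j$. Their total displacement is at most one, but the private coordinates record the length $Kr=\sqrt K$ of the path. One more shared coordinate $u$ copies this record, and fresh examples pay for it.

With $\bx=(u,\bs)\in\R\times\R^K$ and $\xi\in\R$, define
\begin{gather*}
F(u,\bs,\xi)=\frac{(2u-\xi)^2}{20}+\max_{(\bp,q)\in Q}\Big\{\sum_{j=1}^Kp_j(r-s_j)-q\xi-\|\bp\|^2-q^2\Big\},\\
Q=\{(\bp,q):\ 0\le p_j\le\sigma_j\text{ and }q\ge ap_j\text{ for all }j\in[K]\}.
\end{gather*}
The maximum is the conjugate of a $2$-strongly convex function, evaluated at $(r\mathbf1-\bs,-\xi)$. Thus both summands are convex and $\frac12$-smooth. Both are nonnegative and vanish at $(0,r\mathbf1,0)$, which has norm one. If $(\bp,q)$ is the maximizer, then
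\begin{equation}\label{eq:grad2}
\nabla_\bs F=-\bp,\qquad\partial_\xi F=-\tfrac12\partial_uF-q.
\end{equation}
At $\xi=0$ we have $q=a\max_jp_j\le a\|\bp\|$. By Cauchy--Schwarz, $(\partial_\xi F)^2\le(\frac14+a^2)\|\nabla_\bx F\|^2$ there. Since $\frac14+a^2\le\frac38\rho$, the function $F$ is a template.

Consider the ideal run, and let $q_k\ge0$ be the value of $q$ at step $k$. We claim that
\begin{equation}\label{eq:q}
\E[q_k]\ge a\sigma_j/2\qquad\text{whenever }hk\le T_j.
\end{equation}
At such a step, \eqref{eq:unroll} and \eqref{eq:grad2} give $s_j\le hk\sigma_j\le r/2$. Lemma~\ref{lem:opt} gives $\sum_i\xi_i^2\le1$, so at most $16a^2/r^2=4\rho K\le n/2$ indices $i$ have $a\xi_i>r/4$. With conditional probability at least $\frac12$, the sampled index therefore satisfies $a\xi_{i_k}\le r/4$. Suppose that in this case $q<a\sigma_j$. Then $p_j<\sigma_j$, so we can increase $p_j$ at rate $1$ and $q$ at rate $a$ without leaving $Q$. The derivative of the maximized expression in this direction is
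\[
r-s_j-a\xi_{i_k}-2p_j-2aq>\frac r4-\frac{(1+a^2)r}{T_j}\ge0,
\]
because $T_j\ge4\rho\ge4(1+a^2)$. This contradicts maximality and proves \eqref{eq:q}.

At least $T_j/(4h)$ integers $k$ satisfy $T_j/2<hk\le T_j$, and these ranges are disjoint for different $j$. Hence
\[
h\sum_{k\le t/4}\E[q_k]\ge\sum_{j=1}^K\frac{T_j}4\cdot\frac{a\sigma_j}2=\frac{aKr}{16}=\frac{\sqrt{\rho K}}{32}.
\]
Let $J(\bw)=u+2\sum_i\xi_i$. By \eqref{eq:unroll} and \eqref{eq:grad2}, $J(\bw_k)=2\sum_{l<k}c_{k-l}q_l\ge0$. For $k\ge t/2$ and $l\le t/4$ we have $c_{k-l}\ge h/2$ by \eqref{eq:cons}. It follows that $\E[J(\bar\bw_t)]\ge\sqrt{\rho K}/64$.

Let $\bar u$ be the $u$-coordinate of $\bar\bw_t$, let $\bar\xi$ be the mean of its $n$ private coordinates, and put $\delta=2\bar u-\bar\xi$. By Jensen's inequality and Lemma~\ref{lem:opt}, $\E[\delta^2]\le20\E[L_S(\bar\bw_t)]\le10/T$. Lemma~\ref{lem:template} gives $\Risk\ge\E[\bar u^2]/5$ and $\Stab\ge\E[\bar\xi^2]$. Since
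\[
J(\bar\bw_t)=(4n+1)\bar u-2n\delta=(2n+\tfrac12)\bar\xi+\tfrac12\delta,
\]
we obtain
\[
\frac{\sqrt{\rho K}}{64}\le(4n+1)\sqrt{5\Risk}+2n\sqrt{\frac{10}T},\qquad
\frac{\sqrt{\rho K}}{64}\le\Big(2n+\frac12\Big)\sqrt{\Stab}+\frac12\sqrt{\frac{10}T}.
\]
By \eqref{eq:step1}, $1/T\lesssim\Risk$, so the first inequality gives $\Risk\gtrsim\rho K/n^2$. If $T\ge2^{14}\rho$, the last term of the second inequality is at most $\sqrt{\rho K}/128$, so $\Stab\gtrsim\rho K/n^2$. As $\rho K/n^2\asymp\min\{\rho\Lambda/n^2,1/n\}$, this completes the step.

\medskip\noindent\textbf{Step 3: the step size term.}
Here the first $1/h$ examples drawn receive large private values, which later push a shared coordinate away from its optimum. Let $\theta\in[0,\frac12]$ and $[x]_+=\max\{x,0\}$. With shared block $(s,u)$ and private block $(\chi,\xi)$, define
\[
F=\frac18\Big([1-s-\chi/2]_+^2+[\theta\chi-u]_+^2+\frac{(u-a\xi)^2}\rho\Big).
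\]
This function is nonnegative and convex, and its smoothness constant is at most $\frac14(\frac54+\frac54+\frac34)<1$. It vanishes at $(s,u,\chi,\xi)=(1,0,0,0)$. With $A=\frac14[1-s-\chi/2]_+$, $B=\frac14[\theta\chi-u]_+$ and $C=(u-a\xi)/(4\rho)$,
\begin{equation}\label{eq:grad3}
-\nabla F=(A,\ B-C,\ A/2-\theta B,\ aC).
\end{equation}
At $\chi=\xi=0$ we have $BC\le0$, so
\[
(A/2-\theta B)^2+a^2C^2\le\tfrac12(A^2+B^2)+\tfrac\rho4C^2\le\tfrac\rho4\big(A^2+(B-C)^2\big).
\]
Thus $F$ is a template.

In the ideal run, let $A_k,B_k$ be the values of $A,B$ at step $k$, and let $u_k,\chi_{k,i}$ denote coordinates of $\bw_k$. Now put $J(\bw)=u+\frac1a\sum_i\xi_i$. By \eqref{eq:grad3}, $J(\bw_k)=\sum_{l<k}c_{k-l}B_l$, which is nonnegative and nondecreasing in $k$. Let $\nu=(1+n/a^2)^{-1}\asymp\rho/n$. For every $\bw$,
\begin{equation}\label{eq:uJ}
|u-\nu J(\bw)|=(1-\nu)\Big|u-\frac an\sum_i\xi_i\Big|\le\sqrt{8\rho L_S(\bw)}.
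\end{equation}

Let $k_0=\lceil1/h\rceil$, so that $1\le hk_0\le2$ and $t\ge12k_0$. Let $Z=\{i_1,\dots,i_{k_0}\}$ and $W=h\sum_{l\le k_0}A_l$. During the first $k_0$ steps, $s+\chi_i/2\le\frac54W$ for all $i$. Hence $W\ge\frac14[1-\frac54W]_+$, which gives $W\ge\frac16$. For $k\ge2k_0$, \eqref{eq:cons} and \eqref{eq:grad3} then imply
\begin{equation}\label{eq:marks}
\sum_{i\in Z}\chi_{k,i}\ge\frac W4-\theta J(\bw_k)\ge\frac1{24}-\theta J(\bw_k).
\end{equation}

For the stability bound, take $\theta=0$. All $\chi_{k,i}$ are then nonnegative, so the $\chi$-coordinates of $\bar\bw_t$ indexed by $Z$ sum to at least $1/48$. Since $|Z|\le k_0$, Cauchy--Schwarz and Lemma~\ref{lem:template} give $\Stab\ge1/(48^2k_0n)\gtrsim h/n$. This completes the proof of \eqref{eq:lower-stab}.

For the risk bound, set
\[
\theta=\max\Big\{\sqrt{k_0\nu},\ \sqrt{n/T},\ 192k_0\sqrt{\rho/T}\Big\}.
\]
We claim that $\Risk\gtrsim\rho/(n\theta)^2$. If $\theta>\frac12$, this follows from Step 2, so assume $\theta\le\frac12$. For $k\ge2k_0$, \eqref{eq:marks} and \eqref{eq:uJ} give
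\[
4n\,\E[B_k]\ge\E\sum_{i\in Z}(\theta\chi_{k,i}-u_k)\ge\frac\theta{24}-(\theta^2+k_0\nu)\E[J(\bw_k)]-k_0\sqrt{8\rho\E[L_S(\bw_k)]}.
\]
Let $k_1=\lceil t/2\rceil$ and $X=\E[J(\bw_{k_1})]$. We average the last inequality over $I=\{2k_0,\dots,k_1-k_0\}$, which has at least $t/4$ elements. On $I$ we have $\E[J(\bw_k)]\le X$. Since $X\ge\frac h2\sum_{k\in I}\E[B_k]$, the average of $\E[B_k]$ is at most $8X/T$. By Lemma~\ref{lem:opt}, the average of $\E[L_S(\bw_k)]$ is at most $2/T$. Therefore
\[
34\theta^2X\ge\Big(\frac{32n}T+\theta^2+k_0\nu\Big)X\ge\frac\theta{24}-4k_0\sqrt{\frac\rho T}\ge\frac\theta{48}.
\]
Monotonicity gives $\E[J(\bar\bw_t)]\ge X/2\gtrsim1/\theta$. Lemma~\ref{lem:template} gives $\Risk\ge\E[\bar u^2]/(8\rho)$, where $\bar u$ is the $u$-coordinate of $\bar\bw_t$. By \eqref{eq:uJ}, Lemma~\ref{lem:opt} and \eqref{eq:step1},
\[
\frac\nu\theta\lesssim\nu\E[J(\bar\bw_t)]\le\sqrt{8\rho\Risk}+2\sqrt{\rho/T}\lesssim\sqrt{\rho\Risk},
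\]
which proves the claim. Substituting the value of $\theta$ and adding \eqref{eq:step1}, we conclude that
\[
\Risk\gtrsim\frac1T+\min\Big\{\frac hn,\frac{\rho T}{n^3},\frac{h^2T}{n^2}\Big\}\ge\min\Big\{\frac hn,\frac{\sqrt\rho}{n^{3/2}}\Big\},
\]
where the last step uses the inequality of arithmetic and geometric means. This proves \eqref{eq:lower-risk}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
For $\omega\in\{0,a\}$, the quadratic
\[
F_\omega(x,\xi)=\frac{(x+\omega\xi-1)^2}{2\rho(1+\omega^2/n)}
\]
is a template with $x^*=1$. Every iterate of its ideal run satisfies $\sum_i\xi_i=\omega x$. The conditional mean of the $x$-component of $\bg_k$ is therefore $\frac1\rho\big(x_k-(1+\omega^2/n)^{-1}\big)$. By induction in \eqref{eq:linear}, the numbers $(1+\omega^2/n)\E[x_k]$ do not depend on $\omega$, and neither does $v:=(1+\omega^2/n)\E[\hat x]$.

Let $\delta=a^2/n=\rho/(4n)\le\frac1{32}$. The two values of $\E[\hat x]$ are $v$ and $v/(1+\delta)$. One of them is at distance at least $\delta/(2(1+\delta))$ from $1$. For the corresponding $\omega$, Jensen's inequality gives
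\[
\E[F_\omega(\hat x,0)]\ge\frac{\delta^2}{8\rho(1+\delta)^3}>\frac\rho{150n^2}.
\]
The result follows from Lemma~\ref{lem:template}, whose losses are quadratic when the template is.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Under strong growth of the data distribution, the $O(1/n)$ bound of \citet{lwy} for SGDM improves to order $\rho\log(n/\rho)/n^2$, and no further within their step size range. We also found the order of the on-average model stability and the number of iterations needed near the optimal accuracy. At a given effective step size, the momentum parameter does not appear in these stability and risk bounds. It matters only by limiting which step sizes are admissible.

Our lower bounds concern the stated algorithms and are not minimax bounds over all learners. The hard instances are high-dimensional and depend on the parameters of the algorithm. We have not determined the exact risk for horizons beyond \eqref{eq:horizon}, or whether a time-varying schedule can remove the logarithm and match Proposition~\ref{prop:linear}.

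\end{document}
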